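\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof: }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\Lb}{\bar{L}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Download Cost of Private Updating\\ Without Perfect Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user holds a copy of one of $K\ge2$ messages of $L$ bits, with at most $f$ bits out of date. It must recover the current message with zero error from $N\ge2$ replicated, non-colluding databases, while hiding the index from each of them. Upload is not charged. Let $\Lb=\log_2\sum_{i\le f}\binom Li$ and let $C$ be the capacity of private information retrieval. Herren, Arafa and Banawan stated that the optimal download lies between $\lceil\Lb/C\rceil$ and $\lceil\lceil\Lb\rceil/C\rceil$. Their scheme needs a code that need not exist, and we show that their upper bound can fail. We replace the code by a pair of hash functions that jointly depend on the user's copy, although each alone is independent of it. For fixed $N$, the least total entropy of the answers is then $\Lb/C+O(\log^2\Lb/\Lb)$ as $\Lb\to\infty$, uniformly in $K$. The least worst-case number of bits is at most $\lceil\Lb/C+\epsilon\rceil$, with $\epsilon$ exponentially small in $\Lb/N^K$. For fixed $N$ and $K$, it equals $\lceil\Lb/C\rceil$ for all but $o(L)$ of the radii $f<L/2$. When $K$ passes an explicit threshold depending on $N$ and $\Lb$, it equals $\lceil\lceil\Lb\rceil/C\rceil$.
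\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{Chor}, a user obtains one of $K$ messages from $N$ replicated databases, and no single database learns which one. Sun and Jafar \cite{SJcap} proved that the best ratio of desired to downloaded bits is
\begin{align}\label{eq:C}
C=\Big(\sum_{k=0}^{K-1}N^{-k}\Big)^{-1}=\frac{N-1}{N(1-N^{-K})}.
\end{align}
They also showed that a message of $\ell$ bits costs exactly $\lceil\ell/C\rceil$ bits in the worst case, and they found the cost to within two bits for other message alphabets \cite{SJlen}.

A user who has retrieved a record before may only need to refresh it. Herren, Arafa and Banawan \cite{HAB} formalized this as \emph{private updating}: the user's copy is within Hamming distance $f$ of the desired $L$-bit message, which leaves $\Lb=\log_2\sum_{i\le f}\binom Li$ bits of uncertainty. Their main theorem states that the optimal download cost satisfies
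\begin{align}\label{eq:old}
\ceil{\Lb/C}\le\bar D_L\le\ceil{\lceil\Lb\rceil/C}.
\end{align}
The two sides differ by up to two bits. The scheme applies \cite{SJlen} to syndromes \cite{DISCUS}, and this approach was extended to users with a cache in \cite{Stark}. Other models of PIR with noisy side information are studied in \cite{ZC,AN}, where the download cost is determined to first order in the message length.

The syndrome scheme requires an $[L,L-\lceil\Lb\rceil,2f+1]$ binary code. In \cite{HAB}, its existence is deduced from $2^{\lceil\Lb\rceil}\le\sum_{i\le2f}\binom Li$, whereas the Gilbert--Varshamov argument needs the reverse inequality. For $L=100$ and $f=30$, the code would have $2^{14}$ words, and the Plotkin bound allows at most five. A different choice of code does not help. We show that if the queries ignore the user's copy, then the excess over $\Lb/C$ can be forced to grow linearly in $L$. The argument of \cite{HAB} therefore does not establish even the leading term of the zero-error cost.

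In this paper, we show that for fixed $N,K\ge2$ the \emph{lower} bound in \eqref{eq:old} is achievable, up to an exponentially small term inside the ceiling. This term cannot be dropped altogether. We also prove a sharper converse, which shows that the \emph{upper} expression in \eqref{eq:old} is the exact cost when $K$ is large enough. If cost is measured by the entropy of the answers, our bounds differ by $o(1)$ bits as $\Lb\to\infty$ with $N$ fixed, uniformly in $K$.

Without privacy, a decoder can use its side information to choose a hash function for the encoder, as in Orlitsky's work on interactive communication \cite{Orlitsky}. Here that choice could reveal the desired index. Our main tool is a distribution on hash functions with the following property: for every Hamming ball, two samples can be coupled so that they are always jointly injective on the ball, and their total length is almost $\Lb$. No database sees both samples. We construct the distribution from dependent rounding \cite{GKPS} and Hall's theorem. The retrieval steps are adapted from \cite{Chor,Shah,SJlen,TSC}, and the converse refines the induction of \cite{SJcap,HAB}.

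\section{System Model}

Throughout, $N,K\ge2$ and $1\le f\le L$. We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. A \emph{ball} is a Hamming ball of radius $f$ in $\mathbb F_2^L$. It has $V=\sum_{i\le f}\binom Li$ points, and $\Lb=\log V\ge1$.

Each database stores independent uniform messages $W_1,\dots,W_K\in\mathbb F_2^L$. The user knows $\theta\in[K]$ and $\hat W_\theta=W_\theta+\bar W_\theta$, where $\bar W_\theta$ is uniform on the ball around $0$ and independent of the messages. From $\theta$, $\hat W_\theta$ and private randomness, it forms queries $Q_1,\dots,Q_N$ in finite sets. Database $n$ returns $A_n=a_n(Q_n,W_{1:K})$ for a fixed function $a_n$. The \emph{correctness constraint} is that, for every $\theta$,
\begin{align}\label{eq:correct}
H(W_\theta\mid A_{1:N},Q_{1:N},\hat W_\theta)=0.
\end{align}
The \emph{privacy constraint} is that, for every $n$,
\begin{align}\label{eq:privacy}
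\text{the law of }(Q_n,A_n,W_{1:K})\text{ does not depend on }\theta.
\end{align}
In \cite{HAB}, this tuple also contains $\hat W_\theta$. That condition cannot hold literally when $f<L$, since $\hat W_1$ is always within distance $f$ of $W_1$ and $\hat W_2$ is not. We therefore use what the database observes.

Call a protocol \emph{blind} if the law of each single query depends on neither $\theta$ nor the value of $\hat W_\theta$. Blindness implies \eqref{eq:privacy}, and it is preserved when protocols are run in parallel with independent randomness. All our schemes are blind. Our converses assume only \eqref{eq:correct} and \eqref{eq:privacy}.

The cost in \cite{HAB} is defined as $\sum_nH(A_n)$, but is then treated as an integer number of bits. We study both readings.
\begin{itemize}
\item $\bar D_L$ is the optimal \emph{worst-case cost}, as in \cite{SJlen}. Each $A_n$ is a binary string whose length $\ell_n$ is determined by $Q_n$, and the cost is the largest possible value of $\sum_n\ell_n$.
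\item $\bar D_L^H$ is the optimal \emph{entropy cost}, that is, the infimum of $\sum_nH(A_n)$.
\end{itemize}
As in \cite{HAB}, upload and computation are free.

\section{Main Result}

Let $\phi=\Lb-\lceil\Lb\rceil+1\in(0,1]$.

\begin{theorem}\label{thm}
For each $N\ge2$ there is a constant $c=c(N)$ such that the following hold for all $K\ge2$ and $1\le f\le L$, where
\[
\epsilon=c\,2^{-\Lb/(3N^K)},\qquad \eta=c\,2^{-\Lb/(5N)}.
\]
(a) The worst-case cost satisfies
\begin{align}\label{eq:a}
\ceil{\frac{\Lb}{C}}\le\bar D_L\le\min\left\{\ceil{\frac{\Lb}{C}+\epsilon},\ceil{\frac{\lceil\Lb+\eta\rceil}{C}}\right\}.
\end{align}
(b) If $K\ge\log_N(2\Lb)+\lceil3/\phi\rceil$, then $\bar D_L=\ceil{\lceil\Lb\rceil/C}$.

\noindent(c) The entropy cost satisfies
\begin{align}\label{eq:c}
\frac{\Lb}{C}\le\bar D_L^H\le\frac{\Lb}{C}+\min\left\{\epsilon,\frac{c\log^2(2\Lb)}{\Lb}\right\}.
\end{align}
\end{theorem}

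\begin{corollary}\label{cor}
Fix $N,K\ge2$. As $L\to\infty$, we have $\bar D_L=\lceil\Lb/C\rceil$ for all but $o(L)$ of the radii $f<L/2$.
\end{corollary}

The lower bounds are proved in Section~\ref{sec:conv}. The upper bounds and the corollary are proved in Section~\ref{sec:ach}.

\begin{remark}
Suppose that $\phi$ and $\lceil\Lb/C\rceil-\Lb/C$ are both at least $\beta>0$. Then there is $w=w(N,\beta)$ such that $\bar D_L$ equals the left side of \eqref{eq:old} if $K\le\log_N\Lb-w$, and equals the right side if $K\ge\log_N\Lb+w$. For every $K\ge2$, the second bound in \eqref{eq:a} proves \eqref{eq:old} whenever $\lceil\Lb\rceil-\Lb\ge\eta$.
\end{remark}

\begin{remark}
Neither $\epsilon$ nor $\eta$ can be replaced by zero in \eqref{eq:a}. For $N=K=2$, $L=90$ and $f=2$, both sides of \eqref{eq:old} equal $18$, but no scheme has cost $18$ in either sense (Lemma~\ref{lem:strict}).
\end{remark}

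\begin{remark}
The queries must in general depend on $\hat W_\theta$. If $f=0.3L$, a scheme whose queries ignore $\hat W_\theta$ costs at least $(L-3)/C$ (Lemma~\ref{lem:obliv}). Theorem~\ref{thm} gives about $0.882L/C$ for large $L$.
\end{remark}

\section{Proof of Main Result: Converse}\label{sec:conv}

Fix a scheme. By \eqref{eq:privacy}, $\Pr(Q_n=q\mid W_{1:K}=w_{1:K})$ is the same for all $\theta$. It depends only on $w_1$ when $\theta=1$, and only on $w_2$ when $\theta=2$. Hence it is constant, and each $Q_n$ is independent of $W_{1:K}$.

For $0\le k\le K$, consider the entropy of $a_n(q,w_{1:k},W_{k+1:K})$ as a function of $(q,w_{1:k})$. Let $X_{n,k}$ be its value at $(Q_n,W_{1:k})$. By the independence just shown,
\[
S_k\triangleq\sum_nH(A_n\mid Q_n,W_{1:k})=\E\sum_nX_{n,k}.
\]
These numbers do not depend on $\theta$. Moreover, $S_K=0$, and both costs of the scheme are at least $S_0$.

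\begin{lemma}[Induction step]\label{lem:ind}
For $k\in[K]$, with the expectation taken under $\theta=k$,
\begin{align}\label{eq:ind}
S_{k-1}\ge\Lb+\E\max_nX_{n,k}\ge\Lb+S_k/N.
\end{align}
\end{lemma}

\begin{Proof}
Let $\theta=k$ and $Z=(Q_{1:N},\hat W_k)$. Then
\begin{align}
S_{k-1}&\ge\sum_nH(A_n\mid Z,W_{1:k-1})\label{eq:first}\\
&\ge I(W_k;A_{1:N}\mid Z,W_{1:k-1})\nonumber\\
&\qquad+H(A_{1:N}\mid Z,W_{1:k}).\label{eq:split}
\end{align}
Given $(Z,W_{1:k-1})$, the message $W_k$ is uniform on a ball, so by \eqref{eq:correct} the mutual information equals $\Lb$. Given any value of $(Z,W_{1:k})$, the remaining messages are uniform, so the entropy of $A_{1:N}$ is at least each $X_{n,k}$. This proves the first inequality. The second bounds a maximum by an average.
\end{Proof}

Iterating \eqref{eq:ind} gives $S_0\ge\Lb/C$, and hence the lower bounds in (a) and (c). Keeping the maximum in \eqref{eq:ind} lets us use the integrality of each answer length.

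\begin{lemma}[Many messages]\label{lem:many}
Under the hypothesis of (b), $\bar D_L\ge\frac N{N-1}\lceil\Lb\rceil\ge\lceil\Lb\rceil/C$.
\end{lemma}

\begin{Proof}
Suppose a scheme has worst-case cost $D<\frac N{N-1}\lceil\Lb\rceil$. For each tuple of queries, let $n^*$ maximize $\ell_n$. The integer $\sum_{n\ne n^*}\ell_n$ is at most $\frac{N-1}ND<\lceil\Lb\rceil$, so it is at most $\Lb-\phi$. Since $X_{n,k}\le\ell_n$,
\[
\max_nX_{n,k}\ge X_{n^*,k}\ge\sum_nX_{n,k}-(\Lb-\phi).
\]
Lemma~\ref{lem:ind} now gives $S_{k-1}\ge S_k+\phi$.

Put $\bar\ell=\E\sum_n\ell_n\le D$ and $E_k=\bar\ell-S_k\ge0$. Then $E_{k_0}\ge3$ for $k_0=\lceil3/\phi\rceil$. By \eqref{eq:ind} and $(N-1)\bar\ell<N(\Lb+1)$,
\[
E_k\ge NE_{k-1}+N\Lb-(N-1)\bar\ell\ge N(E_{k-1}-1).
\]
Thus $E_k-2\ge N(E_{k-1}-2)$, and
\[
D\ge E_K\ge2+N^{K-k_0}\ge2+2\Lb>2\lceil\Lb\rceil>D,
\]
a contradiction.
\end{Proof}

This proves the lower bound in (b). The next two lemmas support the remarks. The first uses the obstruction behind Lloyd's theorem on perfect codes \cite{MS}.

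\begin{lemma}[Strictness]\label{lem:strict}
If the indicator of a ball has no zero Fourier coefficient on $\mathbb F_2^L$, then every scheme has $S_0>\Lb/C$. This applies to $L=90$ and $f=2$, where $\Lb=12$.
\end{lemma}

\begin{Proof}
By hypothesis, averaging over balls is an injective operator. So a function whose average is the same on all balls is constant.

Let $\theta=K$. The ball averages of $\hat w\mapsto\Pr(Q_n=q\mid\hat W_K=\hat w)$ are the numbers $\Pr(Q_n=q\mid W_K=w)$, which do not depend on $w$. Hence $Q_n$ is independent of $(\hat W_K,W_{1:K})$.

If $S_0=\Lb/C$, then \eqref{eq:ind} forces $S_{K-1}=\Lb$, so \eqref{eq:first} is an equality for $k=K$. It follows that $a_n(q,w_{1:K-1},W_K)$ is independent of $\hat W_K$ for every $n$, every possible $q$ and every $w_{1:K-1}$. The indicator of each level set of $a_n(q,w_{1:K-1},\cdot)$ therefore has constant ball averages, and so is constant. This gives $S_{K-1}=0$, a contradiction.

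For $f=2$, put $t=L-2j$. The Fourier coefficient of the ball around $0$ at a character of weight $j$ is
\[
1+t+\tfrac12(t^2-L)=\tfrac12\big((t+1)^2-(L-1)\big).
\]
For $L=90$ it is never zero, because $89$ is not a square. Finally, $V=1+90+4005=2^{12}$.
\end{Proof}

Let $\mathsf A(L,d)$ be the largest size of a binary code of length $L$ and distance at least $d$. The Plotkin bound \cite{MS} states that $\mathsf A(L,d)\le2d/(2d-L)$ when $2d>L$.

\begin{lemma}[Queries that ignore the copy]\label{lem:obliv}
If $Q_{1:N}$ is independent of $\hat W_\theta$ for every $\theta$, then
\[
S_0\ge\big(L-\log\mathsf A(L,2f+1)\big)/C.
\]
\end{lemma}

\begin{Proof}
Repeat the proof of Lemma~\ref{lem:ind} with $Z=Q_{1:N}$. Two distinct values of $W_k$ that are consistent with the same queries and answers are at distance more than $2f$. Otherwise they lie in a common ball, and \eqref{eq:correct} fails when $\hat W_k$ is its center. So the mutual information in \eqref{eq:split} is at least $L-\log\mathsf A(L,2f+1)$. Iterate as before.
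\end{Proof}

\section{Proof of Main Result: Achievability}\label{sec:ach}

The following lemma takes the place of the code. We prove it in Section~\ref{sec:hash}, after showing how it is used.

\begin{lemma}[Paired hashing]\label{lem:hash}
Let $\Lambda,M$ be positive integers with
\begin{align}\label{eq:cond}
M\ge1100\Lb,\qquad\log(\Lambda M^2)\ge\Lb+340\sqrt{\Lb/M}.
\end{align}
There are a function $\lambda:\mathbb F_2^L\to[\Lambda]$ and a distribution $\mu$ on functions $\mathbb F_2^L\to[M]$ with the following property. For every ball there is a random pair $(g,h)$, with $g\sim\mu$ and $h\sim\mu$, such that $w\mapsto(\lambda(w),g(w),h(w))$ is always injective on that ball.
\end{lemma}

\subsection{Example: $N=K=2$, $L=100$, and $f=30$}

Here $\Lb\approx85.363$ and $C=2/3$, so at least $129$ bits are needed. Lemma~\ref{lem:hash} applies with $\Lambda=1$ and $M=2^{43}$. The user draws the pair $(g,h)$ for the ball around $\hat W_\theta$, and an independent $g'\sim\mu$. For $\theta=1$ it makes the following requests, with addition modulo $M$.
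\begin{center}
\begin{tabular}{|c|c|}\hline
Database 1&Database 2\\\hline
$g(W_1),\ g'(W_2)$&$h(W_1)+g'(W_2)$\\\hline
\end{tabular}
\end{center}
For $\theta=2$, the messages exchange roles. In both cases, each database sees two independent samples of $\mu$. The user obtains $g(W_\theta)$ and $h(W_\theta)$, which identify $W_\theta$. Hence $\bar D_L=3\cdot43=129$. By Lemma~\ref{lem:obliv}, queries that ignore $\hat W_\theta$ would need at least $147$ bits.

\subsection{Example: $N=K=2$, $L=100$, and $f=29$}

Now $\Lb\approx84.076$, and the two sides of \eqref{eq:old} are $127$ and $128$. Let $q=3\cdot2^{19}$ and $M=2q^2$. Since $\log M^2\approx84.34$, Lemma~\ref{lem:hash} again applies with $\Lambda=1$. Identify $[M]$ with $\Z_{2q}\times\Z_q$. Use the table above on the first coordinates of the hash values, and use it with the databases exchanged on the second coordinates. The answers take at most $4q^3<2^{64}$ and $2q^3<2^{63}$ values. Hence $\bar D_L=127$.

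\subsection{The General Scheme}

We need two known retrieval procedures, in slightly more general forms. The first is that of \cite{Chor,Shah}, applied to tables of function values.

\begin{lemma}[Masking]\label{lem:mask}
Let $1\le j<N$. Let the user choose any $\psi:\mathbb F_2^L\to\Z_T^j$, possibly depending on $\hat W_\theta$. A blind protocol retrieves $\psi(W_\theta)$ with one $\Z_T$-symbol from each of $j+1$ databases.
\end{lemma}

\begin{Proof}
Draw independent uniform functions $R_k:\mathbb F_2^L\to\Z_T$ for $k\in[K]$. Database $j+1$ receives them and returns $\sum_kR_k(W_k)$. Database $n\le j$ does the same with $R_\theta+\psi_n$ in place of $R_\theta$. Each query is uniform, and subtraction gives $\psi_n(W_\theta)$.
\end{Proof}

Repeated use with $T=2$ retrieves any $\ell$-bit function of $W_\theta$ with $\ell+\lceil\ell/(N-1)\rceil=\lceil N\ell/(N-1)\rceil$ bits. Moreover,
\begin{align}\label{eq:short}
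\lceil N\ell/(N-1)\rceil=\lceil\ell/C\rceil\quad\text{if }\ell<N^{K-1},
\end{align}
because $N\ell/(N-1)$ is a multiple of $1/(N-1)$ and exceeds $\ell/C$ by less than $1/(N-1)$. Choosing a function that is injective on the user's ball gives
\begin{align}\label{eq:crude}
\max\{\bar D_L,\bar D_L^H\}\le\ceil{\frac{N\lceil\Lb\rceil}{N-1}}\le\frac{\Lb}C+\frac{2\Lb}{N^K}+3.
\end{align}
The hypothesis of (b) implies $\lceil\Lb\rceil<N^{K-1}$, so \eqref{eq:short} and \eqref{eq:crude} complete the proof of (b).

The second procedure is the non-symmetric scheme of \cite{SJlen}. We need the fact that each database uses only one $N$th of the desired symbols. Put
\[
s=\frac{N^{K-1}-1}{N-1},\qquad\sigma=1+Ns=\frac{N^K-1}{N-1}=\frac{N^{K-1}}C.
\]

\begin{lemma}[Block retrieval]\label{lem:block}
Suppose database $n$ holds blocks $Y_{1,n},\dots,Y_{K,n}\in\Z_q^{N^{K-2}}$, where $Y_{k,n}$ is the same for all $n$ if $k\ne\theta$. Fix a lead database $i$. There are queries, each with a law independent of $\theta$, that retrieve $Y_{\theta,1},\dots,Y_{\theta,N}$ using $s+1$ symbols from database $i$ and $s$ from each other database.
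\end{lemma}

\begin{Proof}
Permute the positions of block $k$ by a private uniform permutation, independent across $k$ and common to all $n$. A \emph{sum of type} $\cT\subseteq[K]$ adds one symbol from each block $k\in\cT$. Define $\alpha_n(1)=\mathbf 1\{n=i\}$ and $\alpha_n(t+1)=\sum_{n'\ne n}\alpha_{n'}(t)$. Then $\sum_n\alpha_n(t)=(N-1)^{t-1}$.

For every nonempty $\cT\subseteq[K]\setminus\{\theta\}$, form $(N-1)^{|\cT|-1}$ sums of type $\cT$, never reusing a position. By the binomial theorem there are $s$ sums in all, and they use exactly $N^{K-2}$ positions of each undesired block. Assign $\alpha_n(|\cT|)$ sums of type $\cT$ to database $n$.

Every database returns all $s$ sums, but adds a fresh symbol of its own block $Y_{\theta,n}$ to each sum not assigned to it. The lead database also returns one fresh symbol of $Y_{\theta,i}$ alone. Each query lists its sums in sorted order.

By the recursion, database $n$ is asked for $\alpha_n(|\cT|)$ sums of every nonempty type $\cT\subseteq[K]$, whether or not $\theta\in\cT$. It therefore uses equally many positions of every block, and so uses every position exactly once. The permutations make its query uniform among all partitions of the positions with these type counts, for every $\theta$. Finally, each of the $s$ sums is returned unmodified by one database, so subtraction recovers all desired symbols.
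\end{Proof}

We now assemble the scheme. Choose positive integers $q_1,\dots,q_N,\Lambda_0$, and put
\begin{align}\label{eq:par}
P=\prod_iq_i,\qquad M=P^{N^{K-2}},\qquad\Lambda=\Lambda_0M^{N-2}.
\end{align}
Suppose \eqref{eq:cond} holds. Write $\lambda=(\lambda_0,\lambda_3,\dots,\lambda_N)$, where $\lambda_0$ takes values in $[\Lambda_0]$ and the other components, if any, in $[M]$. Identify $[M]$ with $\prod_i\Z_{q_i}^{N^{K-2}}$, and $[N]$ with $\Z_N$.
\begin{enumerate}
\item The user draws $(g_{\theta,1},g_{\theta,2})$ as the pair for its ball. For $k\ne\theta$, it draws $g_{k,1},g_{k,2}$ independently from $\mu$. For all $k$ and $j\ge3$, it sets $g_{k,j}=\lambda_j$.
\item It draws independent uniform $j_1,\dots,j_K\in\Z_N$. Database $n$ receives $g_{k,j_k}$ for $k\ne\theta$, and $g_{\theta,j_\theta+n}$ in position $\theta$. It applies the $k$th function to $W_k$ to form $Y_{k,n}$.
\item For each $i$, Lemma~\ref{lem:block} is run on the $\Z_{q_i}$-components, with lead database $i$.
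\item The user retrieves $\lambda_0(W_\theta)$ by masking.
\end{enumerate}
In step 2, each database sees $K$ independent functions. Each is drawn from $\mu$ with probability $2/N$, and is $\lambda_j$ with probability $1/N$ for each $j\ge3$. This holds for every $\theta$ and $\hat W_\theta$, so the scheme is blind. The user learns $\lambda(W_\theta)$, $g_{\theta,1}(W_\theta)$ and $g_{\theta,2}(W_\theta)$, so it is correct. In step 3, database $n$ returns one of $q_nP^s$ values.

\subsection{Choice of Parameters}

In this subsection, implied constants and the meaning of ``large'' depend only on $N$. For large $\Lb$, condition \eqref{eq:cond} follows from
\begin{align}\label{eq:cond2}
\log M\ge\frac{\Lb}{2N},\qquad\log(\Lambda_0M^N)\ge\Lb+2^{-\Lb/(5N)}.
\end{align}

\emph{The bounds with $\epsilon$.} Let $x=\Lb/N^K$. For bounded $x$, they follow from \eqref{eq:crude} by increasing $c$. So let $x$ be large. Write $D=\lceil\Lb/C+\epsilon\rceil=Nd+r$, with integers $d$ and $0\le r<N$. Define $y$ by $y^\sigma=2^{d-rs}$. Then $N\sigma\log y=D-r\sigma$, so
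\begin{align}\label{eq:y}
CD=N^K\log y+rN^{K-1},\qquad\log y\ge x-1.
\end{align}
We claim that there are integers $q\ge y/2$ and $T\ge1$ with $q^\sigma T\le y^\sigma$ and
\[
\Gamma\triangleq N^K\log(y/q)-(N-1)\log T=O(y^{-1/3}).
\]
Recall that $N^K=(N-1)\sigma+1$. If $\sigma\le\sqrt y$, take $q=\lfloor y\rfloor$ and $T=1$. Then $\Gamma=O(\sigma/y)$. Otherwise take $q=\lfloor y^{1-1/\sigma}\rfloor\ge y/2$ and $T=\lfloor z\rfloor$, where $z=(y/q)^\sigma\ge y$. Then
\[
\Gamma=\log\frac yq+(N-1)\log\frac zT\le\frac{\log y}{\sqrt y}+O(1/y).
\]
This proves the claim.

Set $q_n=2q$ for $n\le r$, $q_n=q$ for $n>r$, and $\Lambda_0=T^{N-1}$. Step 4 uses one $\Z_T$-symbol per database. The whole answer of database $n$ takes at most
\[
q_nP^sT=(q_n/q)\,2^{rs}q^\sigma T\le(q_n/q)\,2^d
\]
values, so $D$ bits suffice. It remains to check \eqref{eq:cond2}. We have $\log M\ge N^{K-1}(x-2)\ge\Lb/(2N)$. By \eqref{eq:y} and $C\ge1/2$,
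\[
\log(\Lambda_0M^N)=CD-\Gamma\ge\Lb+\epsilon/2-O(2^{-x/3}),
\]
where the implied constant does not depend on $c$. Since $\Lb/(5N)\ge x/3$, condition \eqref{eq:cond2} holds for large $c$. This proves the first upper bound in \eqref{eq:a}.

For \eqref{eq:c}, use the same argument with the real numbers $D=\Lb/C+\epsilon$ and $d=D/N$, and with $r=0$. Each answer then has entropy at most $d$.

\emph{The bound with $\eta$.} For bounded $\Lb$, use \eqref{eq:crude} and increase $c$. Otherwise write $\ell=\lceil\Lb+\eta\rceil=bN^{K-1}+\ell'$, with $0\le\ell'<N^{K-1}$. If $b=0$, masking and \eqref{eq:short} suffice. If $b\ge1$, take $q_1=2^b$, $q_n=1$ for $n>1$, and $\Lambda_0=2^{\ell'}$. Then $\log M=bN^{K-2}\ge\ell/(2N)$ and $\log(\Lambda_0M^N)=\ell$, so \eqref{eq:cond2} holds. By \eqref{eq:short}, the cost is $b\sigma+\lceil\ell'/C\rceil=\lceil\ell/C\rceil$. This completes (a).

\emph{The entropy bound that is uniform in $K$.} By \eqref{eq:crude}, we may assume that $\Lb$ is large. If $x\ge3\log\Lb$, then $\epsilon\le c/\Lb$ and we are done. Otherwise $p\triangleq N^{-K}<3\log\Lb/\Lb$. Put
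\begin{gather*}
\gamma=1/\Lb,\qquad T=\lceil\Lb^4\rceil,\qquad m=T^{N-1}/(1+\gamma),\\
q=\big\lceil(V/m)^{1/(N-1)}\big\rceil.
\end{gather*}
Then $(N-1)\log(qT)=\Lb+O(1/\Lb)$. Lemma~\ref{lem:public} below gives a fixed $\lambda:\mathbb F_2^L\to\Z_q^{N-1}$ that takes each value at most $T^{N-1}$ times on each ball. The user chooses $\psi:\mathbb F_2^L\to\Z_T^{N-1}$ so that $(\lambda,\psi)$ is injective on its ball, and retrieves $\psi(W_\theta)$ by masking.

It retrieves $\lambda(W_\theta)$ by the scheme of \cite{TSC}, as follows. Write $\lambda=(\lambda^{(1)},\dots,\lambda^{(N-1)})$ and $\lambda^{(0)}=0$. Draw a uniform $v\in\Z_N^K$. Database $n$ receives the uniform vector $v'$ obtained by adding $n$ to $v_\theta$, and returns $\sum_k\lambda^{(v'_k)}(W_k)$. Subtracting the answer with $v'_\theta=0$ from the others gives $\lambda(W_\theta)$.

An answer is zero when $v'=0$, which has probability $p$. So its entropy is at most $(1-p)\log q+H_b(p)$, where $H_b$ is the binary entropy function. Since $N(1-p)=(N-1)/C$, the total entropy cost is at most
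\[
\frac{(N-1)\log(qT)}C+Np\log T+NH_b(p),
\]
which is $\Lb/C+O(\log^2\Lb/\Lb)$. This completes (c).

\subsection{Proof of the Paired Hashing Lemma}\label{sec:hash}

We use three standard facts.

\emph{Dependent rounding} \cite{GKPS}. Let $(p_{ab})$ be a matrix with entries in $[0,1]$ and integer row and column sums. There is a random set $\cE$ of cells whose row and column counts always equal these sums, such that $\Pr((a,b)\in\cE)=p_{ab}$. Moreover, $\Pr(I\subseteq\cE)\le\prod_{(a,b)\in I}p_{ab}$ whenever $I$ lies in one row or in one column.

\emph{Chernoff bound} (see \cite{PS}). Suppose that any $j$ out of $n$ events occur together with probability at most $p^j$, for all $j$. Let $X$ count the events that occur. For $m\ge np$ and $0<\gamma\le1$, expanding the product gives $\E(1+\gamma)^X\le e^{\gamma m}$, and hence
\begin{align}\label{eq:chern}
\Pr\big(X\ge(1+\gamma)m\big)\le e^{-\gamma^2m/3}.
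\end{align}

\emph{Efron--Stein inequality} \cite[Theorem 3.1]{BLM}. Let $h$ have the uniform law $\pi$ on $[M]^U$. Obtain $h'$ by resampling $h$ at one uniformly chosen point of $U$. For every set $\cY\subseteq[M]^U$,
\begin{align}\label{eq:es}
\Pr(h\in\cY,\ h'\notin\cY)\ge\pi(\cY)(1-\pi(\cY))/|U|.
\end{align}

We first reduce the number of balls. Take a maximal linear code with no nonzero word of weight at most $2f$. By maximality, every coset contains a word of weight at most $2f$. Such a word is a sum of two words of weight at most $f$, so the set $U_0$ of cosets has size at most $V^2$. The quotient map is injective on every ball. The images of the balls are translates of one another, so they form a family $\cF_0$ of at most $V^2$ sets of size $V$. We construct all functions on $U_0$ and compose them with the quotient map.

\begin{lemma}[A fixed balanced hash]\label{lem:public}
Let $0<\gamma\le1$, $m\ge V/\Lambda$ and $\gamma^2m\ge9\Lb$. Some $\lambda:U_0\to[\Lambda]$ takes each value at most $(1+\gamma)m$ times on each $F\in\cF_0$.
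\end{lemma}

\begin{Proof}
If $\Lambda\ge V^2$, take $\lambda$ injective. Otherwise, by \eqref{eq:chern} and a union bound, a uniform $\lambda$ fails with probability at most $V^4e^{-3\Lb}<1$.
\end{Proof}

The next lemma is the main step. Two uniformly random functions cannot always be jointly injective, since one of them may be constant. We therefore restrict to balanced functions, and show that the restriction still admits a coupling with exactly equal marginals.

\begin{lemma}[Exact coupling]\label{lem:couple}
Let $0<\gamma\le1$. Let $J\ge2$, $\Delta$ and $M$ be integers with $(1+\gamma)^2\Delta\le M\le J$ and $\gamma^2\Delta\ge96\ln J$. Let $|U|\le J$, and let $\cF$ be a family of at most $J$ subsets of $U$, each of size at most $\Delta^2$. There is a distribution $\mu$ on $[M]^U$ such that, for every $F\in\cF$, some coupling $(g,h)$ of $\mu$ with itself is always jointly injective on $F$.
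\end{lemma}

\begin{Proof}
Enlarge $U$ to $J^2$ points and each member of $\cF$ to $\Delta^2$ points. It suffices to prove the claim for the enlarged sets. Call a function \emph{good} if it takes each value at most $\Delta$ times on each member of $\cF$, and \emph{very good} if the same holds with $\Delta-1$. Let $\cG$ be the set of good functions, and put
\[
\tau=e^{-\gamma^2\Delta/12}\le J^{-8},\qquad\delta=2J^{-6}.
\]
By \eqref{eq:chern}, $\pi(\cG)\ge1-J^2\tau>0$. Let $\mu$ be uniform on $\cG$.

Fix $F\in\cF$. Call $g$ and $h$ \emph{compatible} if they are jointly injective on $F$. It suffices to find a perfect matching of compatible pairs between two copies of $\cG$, since a uniform edge of that matching is the required coupling.

\emph{Step 1: an approximate coupling.} Let $\rho$ and $\kappa$ be independent histograms, each of $\Delta^2$ independent uniform samples from $[M]$. If all their entries are at most $\Delta$, apply dependent rounding to $p_{ab}=\rho_a\kappa_b/\Delta^2$. The resulting $\cE\subseteq[M]^2$ has row counts $\rho$ and column counts $\kappa$. Let $(g,h)$ restricted to $F$ be a uniform bijection from $F$ to $\cE$. If some entry exceeds $\Delta$, let $g$ and $h$ on $F$ be independent and uniform subject to having histograms $\rho$ and $\kappa$. Outside $F$, draw all values independently and uniformly.

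Given $(\rho,\kappa,\cE)$, the function $g$ is uniform among those with histogram $\rho$ on $F$. Hence $g\sim\pi$, and $g$ is independent of $(\kappa,\cE)$ given $\rho$. Given $g$ and $\cE$, the function $h$ maps the sets $F\cap g^{-1}(a)$ onto the corresponding rows of $\cE$ by independent uniform bijections. The symmetric statements hold with $g$ and $h$ exchanged.

\emph{Step 2: given any good $g$, with probability at least $1-\delta$, the function $h$ is very good and compatible with $g$.} Each $\kappa_b$ is binomial with mean at most $\Delta/(1+\gamma)^2$. By \eqref{eq:chern}, all $\kappa_b$ are at most $\Delta/(1+\gamma)$, except with probability $J\tau$. Condition on such a $\kappa$. Then $\cE$ is defined, so $h$ is compatible with $g$.

Put $p=1/((1+\gamma)\Delta)$. Fix $b\in[M]$ and $j$ points of $F$. If two of them have the same $g$-value, then $h$ cannot equal $b$ at both. If their $g$-values $a_1,\dots,a_j$ are distinct, then $h$ equals $b$ at all of them with probability at most
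\[
\prod_{i=1}^j\frac{p_{a_ib}}{\rho_{a_i}}=\Big(\frac{\kappa_b}{\Delta^2}\Big)^j\le p^j.
\]
Each point outside $F$ contributes an independent factor $1/M\le p$. Thus \eqref{eq:chern} applies on any $F'\in\cF$ with $m=\Delta/(1+\gamma)$. It shows that $h$ takes the value $b$ at least $\Delta$ times on $F'$ with probability at most $\tau$. The total failure probability is at most $J\tau+J^2\tau\le\delta$.

\emph{Step 3: let $h$ be very good, and let $h'$ be a fixed function that differs from it at one point $u$. Given $h$, with probability at least $1/\Delta$, the function $g$ is either not good or compatible with $h'$.} Condition also on $\rho$. If an entry of $\rho$ exceeds $\Delta$, then $g$ is not good. Otherwise $g$ is compatible with $h$, and we may assume that $u\in F$. Write $b=h(u)$ and $b'=h'(u)$. Then $g$ is incompatible with $h'$ only if $(g(u),b')\in\cE$. Given $\cE$, the value $g(u)$ is uniform on column $b$. So this event has probability
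\begin{align*}
\frac1{\kappa_b}\sum_a\Pr\big((a,b),(a,b')\in\cE\big)
&\le\frac{\kappa_{b'}}{\Delta^4}\sum_a\rho_a^2\le1-\frac1\Delta,
\end{align*}
where we used $\sum_a\rho_a^2\le\Delta^3$ and $\kappa_{b'}\le\Delta-1$.

\emph{Step 4: Hall's condition.} Suppose there is no perfect matching. By Hall's theorem, there are $\cX,\cZ\subseteq\cG$ with $|\cX|+|\cZ|>|\cG|$ and no compatible pair between them. Compatibility is symmetric, so assume $|\cX|\le|\cZ|$. Put $\cY=\cG\setminus\cZ$ and $\xi=\pi(\cX)$. Then $\pi(\cY)<\xi\le\pi(\cZ)$, so $\xi>0$ and $\pi(\cY)<1/2$.

Let $\cY'$ be the set of very good members of $\cY$. Step 2 gives $\Pr(g\in\cX,h\in\cY')\ge(1-\delta)\xi$. Hence $\pi(\cY)\ge\xi/2$. Subtracting the same bound from $\pi(\cY)<\xi$ gives
\begin{align}\label{eq:leak}
\pi(\cY\setminus\cY')+\Pr(g\notin\cX,h\in\cY')<\delta\xi.
\end{align}
Resample $h$ at one uniform point, with fresh randomness, to obtain $h'$. If $h\in\cY'$ and $h'\notin\cY$, then $h'$ is good, so $h'\in\cZ$. Every member of $\cX$ is then good and incompatible with $h'$. By Step 3,
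\[
\Pr(h\in\cY',h'\notin\cY)\le\Delta\Pr(g\notin\cX,h\in\cY').
\]
Combining this with \eqref{eq:es} and \eqref{eq:leak}, we get
\[
\frac{\xi}{4J^2}\le\Pr(h\in\cY,h'\notin\cY)<\Delta\delta\xi\le\frac{2\xi}{J^5}.
\]
This contradicts $J\ge2$.
\end{Proof}

We can now prove Lemma~\ref{lem:hash}. If $M\ge V^2$, let $g=h$ be a fixed injection on $U_0$. Otherwise put
\[
J=V^2,\quad\gamma=\sqrt{1100\Lb/M}\le1,\quad\Delta=\lfloor M/(1+\gamma)^2\rfloor.
\]
Since $\gamma M\ge8$, we have $\Delta\ge M/(1+\gamma)^3$. Thus $\gamma^2\Delta\ge1100\Lb/8\ge96\ln J$. Also $7\log(1+\gamma)\le340\sqrt{\Lb/M}$, so \eqref{eq:cond} gives
\[
m\triangleq\frac{\Delta^2}{1+\gamma}\ge\frac{M^2}{(1+\gamma)^7}\ge\frac V\Lambda,\qquad\gamma^2m\ge9\Lb.
\]
By Lemma~\ref{lem:public}, there is a $\lambda$ each of whose fibers meets each $F\in\cF_0$ in at most $\Delta^2$ points. Apply Lemma~\ref{lem:couple} on each fiber $U$, with the family $\{F\cap U:F\in\cF_0\}$. Let $\mu$ be the product of the resulting distributions. For a given ball, take the product of the corresponding couplings. Then $(\lambda,g,h)$ is injective on that ball. This proves Lemma~\ref{lem:hash}, and with it Theorem~\ref{thm}.

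\subsection{Proof of Corollary~\ref{cor}}

Fix $0<\beta<1/4$. For $p=f/L\in[\beta,1/2-\beta]$, we have $V=\binom Lf\frac{1-p}{1-2p}(1+o(1))$ uniformly. By Stirling's formula, $\Lb=\Psi(f)+o(1)$, where
\[
\Psi(f)=LH_b(p)+\log\frac{1-p}{(1-2p)\sqrt{2\pi Lp(1-p)}}.
\]
For large $L$, the derivative $-\Psi''$ lies between two positive constant multiples of $1/L$ on this range. Van der Corput's test \cite[Theorem 2.2]{GK} bounds an exponential sum over an interval of length at most $L$ by $O(L\sqrt\nu+1/\sqrt\nu)$, if the second derivative of its phase has order $\nu$ in absolute value. Hence $\sum_fe^{2\pi ij\Psi(f)/C}=O(\sqrt L)$ for each fixed integer $j\ne0$.

By Weyl's criterion, the values $\Lb/C$ on this range become equidistributed modulo $1$. Since $\epsilon\to0$ uniformly there, $\lceil\Lb/C+\epsilon\rceil=\lceil\Lb/C\rceil$ for all but $o(L)$ of these radii. Apply \eqref{eq:a} and let $\beta\to0$.

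\section{Conclusions and Discussions}

With at least two databases, the cost of zero-error private updating is governed by the volume of a Hamming ball, even when no code comes close to the Hamming bound. For fixed $N$, we have determined the entropy cost to within $o(1)$ bits as $\Lb\to\infty$, uniformly in $K\ge2$. We have also determined the worst-case cost exactly for almost all radii when $N$ and $K$ are fixed and $L\to\infty$, and for every radius when $K$ is large enough.

The exact worst-case cost remains open in general when $K$ is below the threshold of Theorem~\ref{thm}(b) and $\lceil\Lb/C\rceil-\Lb/C<\epsilon$. This includes the transition near $K=\log_N\Lb$. Lemma~\ref{lem:strict} shows that the near-integer cases involve arithmetic properties of $L$ and $f$.

Our queries are full function tables, and the coupling is obtained from an existence argument. The scheme is therefore not efficient in upload or computation. Whether the same download cost is possible with queries of length polynomial in $L$ is open.

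\end{document}
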